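# Consistency of posterior distributions with respect to universal priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parameters at which the posterior distributions of the universal priors of Solomonoff and Levin are consistent. For uniformly computable models whose samples and parameters are infinite binary sequences, we find an exact threshold. Let $(\eta_n)$ be computable, positive, and nonincreasing. The posterior is consistent at all parameters, computable or not, in all models that have an estimator with uniform error probability $O(\eta_n)$ if and only if $\sum_n\eta_n<\infty$. If the series diverges, there is such a model in which the posterior is inconsistent on a comeager set.

For computable identifiable i.i.d. models with the discrete universal prior, we show that outside a meager set the posterior is consistent exactly at the atoms of the prior and at the parameters that satisfy Schwartz's testing condition. For all densities on $[0,1]$ with the $L^1$ distance, and for all stationary ergodic binary processes with the discrete universal prior on rational Markov chains, it is consistent at the atoms and nowhere else.

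**Highlights**

- With the discrete universal prior, Bayes randomness equals randomness for uniformly computable parametric models at every parameter.
- Summability is the exact condition on a computable monotone error rate that guarantees consistency at every parameter of these models.
- For densities and for ergodic processes, the exceptional set in Doob's theorem for the discrete universal prior is as large as possible.

## 1. Introduction

Doob's theorem [7] says that if the parameter can be recovered from the sample sequence, then the posterior distribution is consistent at almost all parameters with respect to (w.r.t.) the prior. Diaconis and Freedman [6] asked at which parameters it is consistent. Takahashi [18] gave an algorithmic answer: in a computable consistent Bayes model, the posterior is consistent at each parameter that is Martin-Löf random (ML-random) w.r.t. the prior. Huttegger, Walsh, and Zaffora Blando [9] proved a related theorem for Schnorr random parameters.

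Takahashi's answer suggests that we choose a prior with as many random parameters as possible. The universal priors of algorithmic information theory [17, 22] are the extreme case. With the definitions of [18], *every* parameter is ML-random w.r.t. the discrete universal prior. Moreover, his Bayes definition of conditional randomness then agrees at every parameter with the definition for parametric models, which uses no prior (Proposition 2.2). If his theorem held for this prior, then one prior, chosen without reference to the model, would be consistent at all parameters of all effectively orthogonal models.

A universal prior is only lower semicomputable, so the theorem does not apply. The usual argument by dominance does not apply either. A posterior probability is a ratio, and a universal prior gives large weight both to good explanations of the sample and to misleading ones.

We determine how far the suggestion is correct. Theorem 2.4 shows that the posterior is consistent at every parameter if some estimator has summable uniform error probabilities. For every computable nonincreasing error rate that is not summable, it gives a model with that rate in which the posterior is inconsistent on a comeager set. Both statements hold for the discrete and for the continuous universal prior.

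Theorems 2.6 and 2.7 treat nonparametric models with the discrete universal prior. For computable i.i.d. models, Schwartz's testing condition [15] is sufficient without her Kullback–Leibler condition, and it is necessary apart from the atoms and a meager set. For all densities and for all ergodic processes we answer the question of Diaconis and Freedman completely: the posterior is consistent only at the atoms. At any other ergodic process, it fails to learn even the frequency of ones.

Earlier work on universal priors mainly concerns prediction. Hutter [10] bounds cumulative prediction errors, also at non-computable parameters of smooth families. Hutter and Muchnik [11] show that predictions can fail to converge on an individual random sequence, an event of probability zero. The failures below have positive probability. Freedman [8] proved inconsistency for generic pairs of prior and parameter, and [9] contains an effective version, but these results do not decide the behavior of a universal prior. The general consistency theorems in [3, 12, 15, 21] assume that the prior is sufficiently rich near the true parameter. We make no such assumption on the true parameter.

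Section 2 contains the definitions and the statements. In Section 3 we prove a covering lemma and then the theorems. Section 4 compares the results with the theory for computable priors and with the classical conditions for consistency.

## 2. Main theorem

Let $\Omega$ be the set of infinite binary sequences, $S$ the set of finite binary words, and $\lambda$ the empty word. We write $x\sqsubseteq y$ if $x$ is a prefix of $y$, $x\sqsubset y$ if it is a proper prefix, and $\Delta(x):=\{y\in\Omega\mid x\sqsubset y\}$. A sample sequence is written $x^\infty$, and $x^n$ denotes its first $n$ terms. The $j$th bit of a parameter $\theta\in\Omega$ is $\theta(j)$.

Let $K$ be prefix complexity and $m:=2^{-K}$, on $S$ or on $\mathbb N$. The function $m$ is lower semicomputable and $\sum m\le1$. We use the coding theorem [16]:
$$
\text{if } w\ge0 \text{ is lower semicomputable and } \textstyle\sum w<\infty, \text{ then } w\le Cm \text{ for some } C. \tag{1}
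$$

Let $P$ be a probability measure on $\Omega$ or $\Omega^2$, computable or not. As in [18], a *test* w.r.t. $P$ is a decreasing, uniformly effectively open sequence $(U_n)$ with $P(U_n)<2^{-n}$. The set $\mathcal R^P$ of ML-random points consists of the points outside $\bigcap_nU_n$ for all tests. The tests have no access to $P$. If they may use the oracle $\theta$, we write $\mathcal R^{P,\theta}$. For $P$ on $\Omega^2$, let $\mathcal R^P_\theta:=\{x^\infty\mid (x^\infty,\theta)\in\mathcal R^P\}$.

A family $\{P_\theta\mid\theta\in\Omega\}$ of probability measures on $\Omega$ is a *uniformly computable model* if one algorithm computes $P_\theta(x):=P_\theta(\Delta(x))$ from $x$ with oracle $\theta$. It is *effectively orthogonal* if the sets $\mathcal R^{P_\theta,\theta}$ are pairwise disjoint. We use two known facts about uniformly computable models; see also Proposition 4.1 and Theorem 4.2 in [18].

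- **(F1)** (Bienvenu et al. [5].) There is a lower semicomputable $\mathbf t\colon\Omega^2\to[0,\infty]$ such that $\int\mathbf t(\cdot,\theta)\,dP_\theta\le1$ and $\mathcal R^{P_\theta,\theta}=\{x^\infty\mid\mathbf t(x^\infty,\theta)<\infty\}$ for all $\theta$.
- **(F2)** (Vovk and V'yugin [20].) If $\mu$ is a computable probability measure, $\theta\in\mathcal R^\mu$, and $x^\infty\in\mathcal R^{P_\theta,\theta}$, then $x^\infty$ is ML-random w.r.t. $\int P_y\,d\mu(y)$.

A universal machine may print only finitely many bits, so we allow priors on $S\cup\Omega$.

**Definition 2.1.** The *discrete universal prior* is $\pi_0:=\sum_{v\in S}m(v)\delta_{v0^\infty}$. A measure $\pi$ on $S\cup\Omega$ of total mass at most one is a *universal prior* if

- **(U1)** $\pi[z]:=\pi\{y\in S\cup\Omega\mid z\sqsubseteq y\}$ is lower semicomputable in $z\in S$, and
- **(U2)** $\pi\ge c\pi_0$ for some $c>0$.

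The definition covers $\pi_0$ and the continuous universal semimeasure of Solomonoff and Levin, for every choice of optimal machine.

For a finite word $v$, put $P_v(x):=\min_{\theta\in\Delta(v)}P_\theta(x)$. This is computable and increases to $P_\theta(x)$ as $v\to\theta$. It satisfies $P_v(x)\ge P_v(x0)+P_v(x1)$. Define the joint, marginal, and posterior distributions by
$$
P(x,z):=\int_{\{y\,\mid\, z\sqsubseteq y\}}P_y(x)\,d\pi(y),\qquad P_X(x):=P(x,\lambda),\qquad \Pi(z\mid x):=\frac{P(x,z)}{P_X(x)}.
$$
If $\pi$ is concentrated on $\Omega$, then $\Pi$ is the usual posterior. By continuity and (U2), $P_X(x)>0$ whenever $P_\theta(x)>0$ for some $\theta$.

**Proposition 2.2.** *Let the model be uniformly computable. Let $P$ be the joint distribution on $\Omega^2$ for the prior $P_Y:=\pi_0/\pi_0(\Omega)$, and $P_X$ its marginal on samples. Then*
$$
\mathcal R^{P_Y}=\Omega,\qquad \mathcal R^P_\theta=\mathcal R^{P_\theta,\theta}\ \text{ for all }\theta\in\Omega,\qquad \mathcal R^{P_X}=\bigcup_{\theta\in\Omega}\mathcal R^{P_\theta,\theta}.
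$$

**Definition 2.3.** The posterior is *consistent at* $\theta$ if $\Pi(z\mid x^n)\to1$ $P_\theta$-almost surely (a.s.) for every $z\sqsubset\theta$. An estimator $T_n\colon\{0,1\}^n\to\Omega$ has *error rate* $(\eta_n)$ if, for each $k$,
$$
\sup_{\theta\in\Omega}P_\theta\big(T_n(x^n)\text{ and }\theta\text{ differ in their first }k\text{ bits}\big)=O(\eta_n).
$$

**Theorem 2.4 (Main theorem).**

1. *Assume that a uniformly computable model has an estimator with error rate $(\eta_n)$ and $\sum_n\eta_n<\infty$. Then the posterior of every universal prior is consistent at every $\theta\in\Omega$. The estimator and the rate need not be computable.*

2. *Let $(\eta_n)$ be computable, positive, and nonincreasing, with $\sum_n\eta_n=\infty$. There is a uniformly computable, effectively orthogonal model that has a computable estimator with error rate $(\eta_n)$ and the following property. For every universal prior there is a comeager set of parameters $\theta$ such that, for some $N_j\to\infty$ depending on $\theta$,*
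$$
P_\theta\Big(\lim_j\Pi(\theta(1)\mid x^{N_j})=0\Big)\ge\frac34 .
$$

3. *Assume that a uniformly computable model is effectively orthogonal, and let the prior be universal.*

   *(a) There is a computable sequence $n_1<n_2<\cdots$ such that $\Pi(z\mid x^{n_k})\to1$ $P_\theta$-a.s. for all $\theta\in\Omega$ and $z\sqsubset\theta$.*

   *(b) If $\theta$ is ML-random w.r.t. some computable probability measure, then $\Pi(z\mid x^n)\to1$ for all $z\sqsubset\theta$ and all $x^\infty\in\mathcal R^{P_\theta,\theta}$.*

For example, the error rate $1/(n\log^2(n+1))$ guarantees consistency everywhere, and $1/(n\log(n+1))$ does not. By part 3(b), the comeager set in part 2 is null for every computable prior.

Next we consider i.i.d. observations in $[0,1]$. A sequence of functions is *$L^1$-computable* if, from an index and a rational $\epsilon>0$, we can compute a rational step function on dyadic boxes within $\epsilon$ of the function in $L^1$.

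**Definition 2.5.** A *computable i.i.d. model* consists of a metric space $(\Theta,d)$, a dense sequence of distinct points $\theta_1,\theta_2,\ldots$, and a continuous injection $\theta\mapsto f_\theta$ into the probability densities in $L^1[0,1]$. We require that $d(\theta_i,\theta_j)$ be computable in $i,j$ and that $(f_{\theta_i})$ be $L^1$-computable.

The *discrete universal prior* is $\sum_im(i)\delta_{\theta_i}$, and the $\theta_i$ are its *atoms*. The posterior is *consistent at* $\theta$ if the posterior probability of each neighborhood of $\theta$ tends to one a.s. under $\theta$.

A parameter $\theta$ is *$\epsilon$-testable* if there are $n$ and a measurable $\psi\colon[0,1]^n\to[0,1]$ with
$$
E_\theta\psi<\inf\{E_{\theta'}\psi\mid d(\theta',\theta)>\epsilon\},\qquad\text{where }\inf\emptyset:=\infty .
$$
It is *testable* if it is $\epsilon$-testable for all $\epsilon>0$.

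By repeating $\psi$ on independent groups of observations, we see that testability is Schwartz's condition: there are uniformly consistent tests of $\theta$ against the complement of each neighborhood.

**Theorem 2.6.** *Consider a computable i.i.d. model with its discrete universal prior.*

1. *The posterior is consistent at every atom and at every testable parameter.*
2. *Assume that $\theta$ is not an atom and that, for some $\epsilon>0$, a neighborhood of $\theta$ contains no $\epsilon$-testable point. Then the posterior is not consistent at $\theta$, even in probability.*
3. *Outside a meager subset of $\Theta$, the posterior is consistent at $\theta$ if and only if $\theta$ is an atom or is testable.*
4. *If $\Theta$ is the set of all densities on $[0,1]$ with the $L^1$ distance, then the posterior is consistent at $\theta$ if and only if $\theta$ is an atom.*

**Theorem 2.7.** *Let $P_1,P_2,\ldots$ be an effective list, without repetition, of the stationary binary Markov chains of finite order with positive rational transition probabilities. Give $P_i$ the prior weight $m(i)$. Let $R$ be a stationary ergodic measure on $\Omega$.*

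1. *If $R=P_i$, then $\Pi(i\mid x^n)\to1$ $R$-a.s.*
2. *If $R$ is not in the list, then for $R$-almost all $x^\infty$ there is no number $a$ such that*
$$
\Pi\big(\{i\mid |P_i(1)-a|\le1/6\}\mid x^n\big)\to1 .
$$

## 3. Universal priors and consistency

### 3.1. A covering lemma

Let $X_n$ be $\{0,1\}^n$ with counting measure or $[0,1]^n$ with Lebesgue measure. Let $Z$ be the disjoint union of the $X_n$, $n\ge1$. An integral without a stated domain is taken over $Z$.

Let $p_1,p_2,\ldots$ be functions on $Z$ whose restrictions to each $X_n$ are probability densities, $L^1$-computable uniformly in the index and in $n$. Put
$$
Q:=\sum_im(i)p_i .
$$
We call $B\colon Z\to[0,\infty]$ *approximable* if it is the a.e. limit of a nondecreasing $L^1$-computable sequence $B_s\ge0$, where $B_s$ vanishes outside $X_1\cup\dots\cup X_s$. In the binary case this means that $B$ is lower semicomputable.

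A distribution $R$ of $x^\infty$ is a *limit of* $I\subseteq\mathbb N$ if there are $i_1,i_2,\ldots\in I$ such that, for each $n$, $p_{i_r}$ converges in $L^1(X_n)$ to the density of $x^n$ under $R$. In that case $Q(x^n)>0$ $R$-a.s., since every $p_i$ vanishes on $\{Q=0\}$.

**Lemma 3.1.** *Let $B$ be approximable and let $I$ be a nonempty recursively enumerable (r.e.) set. Assume that there are a measurable $\phi\colon Z\to[0,1]$ and $H<\infty$ with*
$$
\int B(1-\phi)\le H\qquad\text{and}\qquad\int p_i\phi\le H\quad\text{for all }i\in I .
$$
*Then $B(x^n)/Q(x^n)\to0$ $R$-a.s. for every limit $R$ of $I$. In particular, this holds if $\int B<\infty$.*

We cover $B$ by a mixture of the $p_i$ while $B$ is being enumerated. Coverings of this kind are familiar from the algorithmic statistics of Vereshchagin and Vitányi [19], where the bounds have logarithmic error terms. Ryabko [14] builds Bayes predictors by a greedy covering.

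Proof) Fix $j$ with $D:=4^j\ge4H$. List the pairs $(i,a)\in I\times\mathbb Q_{>0}$ effectively, each of them infinitely often. Start with $W_0:=0$. At stage $s$ take the next pair $(i,a)$, and let
$$
g_s:=\int\big[\min(B_s,W_s+ap_i)-\min(B_s,W_s)\big]=\int\min\big(ap_i,(B_s-W_s)^+\big).
$$
By computing $g_s$ within $Da/4$, we accept or reject the pair in such a way that $g_s\ge Da/2$ if it is accepted and $g_s\le Da$ if it is rejected. Put $W_{s+1}:=W_s+ap_i$ if it is accepted, and $W_{s+1}:=W_s$ otherwise.

Let $A_s$ be the sum of the numbers $a$ accepted before stage $s$. The quantity $\int\min(B_s,W_s)$ never decreases, and it increases by at least $g_s$ at an accepted stage. Since $\min(B,W_s)\le B(1-\phi)+W_s\phi$, we have
$$
DA_s/2\le\int\min(B_s,W_s)\le H+HA_s .
$$
Hence $A_s\le4H4^{-j}$ for all $s$.

Let $w_j(i)$ be the total weight accepted for the index $i$, and $W:=\lim_sW_s=\sum_iw_j(i)p_i$. The construction is uniform in $j$, so $\sum_j2^jw_j$ is lower semicomputable and summable. By (1), there is $C$, independent of $j$, with $W\le C2^{-j}Q$.

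Since $A_s$ is bounded, each pair $(i,a)$ is rejected infinitely often. Fatou's lemma gives
$$
\int\min\big(p_i,(B-W)^+/a\big)\le D .
$$
Letting $a\to0$, we obtain $\int_{\{B>W\}}p_i\le D$ for all $i\in I$. Restrict this inequality to $X_1\cup\dots\cup X_N$, pass to the limit $R$, and let $N\to\infty$. We obtain
$$
\sum_nR\big(B(x^n)>C2^{-j}Q(x^n)\big)\le4^j .
$$
This holds for all large $j$, and the Borel–Cantelli lemma gives the first assertion. For the second, take $\phi=0$. ∎

### 3.2. Consistency and ML-random parameters

Fix a uniformly computable model and a universal prior $\pi$. Write $v^-$ for $v$ without its last bit. Then
$$
P(x,z)=\pi[z]P_z(x)+\sum_{v\in S,\ z\sqsubset v}\pi[v]\big(P_v(x)-P_{v^-}(x)\big).
$$
All terms are nonnegative, so $P(x,z)$ is lower semicomputable by (U1). For $z\ne\lambda$, let
$$
B_z(x):=\sum_{|z'|=|z|,\ z'\ne z}P(x,z').
$$
It is lower semicomputable and satisfies $B_z(x)\ge B_z(x0)+B_z(x1)$.

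The difference $P_X(x)-P(x,z)-B_z(x)$ equals $\sum_{|v|<|z|}\pi(\{v\})P_v(x)$. Each such $v$ has an extension $z'\ne z$ of length $|z|$, and
$$
P_v(x)\le P_{z'0^\infty}(x)\le B_z(x)/\pi(\{z'0^\infty\}).
$$
Thus there is a constant $C_z$ with
$$
1-\Pi(z\mid x)\le C_zB_z(x)/P_X(x). \tag{2}
$$

**Proof of Theorem 2.4, part 1)** Let $\lambda\ne z\sqsubset\theta$. Use words as indices in Lemma 3.1, with $p_v:=P_{v0^\infty}$, $I:=\{v\mid z\sqsubseteq v\}$, and $B:=B_z$. By continuity, $P_\theta$ is a limit of $I$.

Let $\phi(x):=1$ if $T_{|x|}(x)\notin\Delta(z)$, and $\phi(x):=0$ otherwise. On $X_n$, the sum of $p_v\phi$ is $O(\eta_n)$ uniformly in $v\in I$. Each $P_y$ that contributes to $B_z$ is bounded by some $P_{\theta'}$ with $\theta'\notin\Delta(z)$, so the sum of $B_z(1-\phi)$ on $X_n$ is also $O(\eta_n)$.

The lemma gives $B_z(x^n)/Q(x^n)\to0$ $P_\theta$-a.s. By (U2) we have $P_X\ge cQ$, and (2) completes the proof. ∎

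**Lemma 3.2.** *Assume that the model is effectively orthogonal. We can compute $n_1<n_2<\cdots$ and sets $A_{z,k}\subseteq\{0,1\}^{n_k}$, for $1\le|z|\le k$, such that*
$$
P_\theta(A_{z,k})>1-8^{-k}\ \text{ for }\theta\in\Delta(z),\qquad P_\theta(A_{z,k})<8^{-k}\ \text{ for }\theta\notin\Delta(z).
$$

Proof) The set $\{\mathbf t\le2\cdot8^k\}$ is compact. Project its parts over $\Delta(z)$ and over $\Omega\setminus\Delta(z)$ to the sample space. The projections are compact, and they are disjoint by (F1) and effective orthogonality. A clopen set that separates them satisfies both inequalities, by Markov's inequality.

Minima and maxima of $P_\theta(A)$ over a cylinder of parameters are computable. Hence such clopen sets can be found by search. Take $n_k>n_{k-1}$ large enough to describe all of them. ∎

**Proof of Theorem 2.4, part 3)** Let $\lambda\ne z\sqsubset\theta$.

(a) Repeat the proof of part 1 with the following change. On words of length $n_k$ with $k\ge|z|$, let $B:=B_z$ and let $\phi$ be the indicator of the complement of $A_{z,k}$. On all other words, let $B:=\phi:=0$.

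(b) Let $\theta\in\mathcal R^\mu$ with $\mu$ computable, and let $x^\infty\in\mathcal R^{P_\theta,\theta}$. After conditioning, we may assume that $\mu$ is concentrated on $\Delta(z)$. By (F2), $x^\infty$ is ML-random w.r.t. $R:=\int P_y\,d\mu(y)$.

For $k\ge|z|$, compute a finite rational mixture $R_k$ of the measures $P_{v0^\infty}$, $z\sqsubseteq v$, that is within $8^{-k}$ of $R$ in total variation on $\{0,1\}^{n_{k+1}}$. Apply (1) to the weights of $\sum_kk^{-2}R_k$ and use (U2). This gives $R_k\le Ck^2P_X$ with $C$ independent of $k$.

Let $V_k$ be the set of sequences $u^\infty$ such that $u^{n_k}\notin A_{z,k}$, or
$$
B_z(u^n)>2^{-k}R_k(u^n)\quad\text{for some }n\text{ with }n_k\le n\le n_{k+1}.
$$
These sets are uniformly effectively open, and $V_k$ depends only on the first $n_{k+1}$ bits. Sum over the shortest words that extend an element of $A_{z,k}$ and satisfy the displayed inequality. We obtain
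$$
R_k(V_k)\le8^{-k}+2^k\sum_{u\in A_{z,k}}B_z(u)\le8^{-k}+4^{-k}.
$$
Thus $R(V_k)\le3\cdot4^{-k}$, and $x^\infty$ lies in only finitely many $V_k$. For large $k$ and $n_k\le n\le n_{k+1}$, we therefore have $B_z(x^n)\le Ck^22^{-k}P_X(x^n)$. Now use (2). ∎

**Proof of Proposition 2.2)** Let $(U_n)$ be a test w.r.t. $P$, and let $U_{n,\theta}$ be the section of $U_n$ at $\theta$. The function $\theta\mapsto P_\theta(U_{n,\theta})$ is lower semicomputable uniformly in $n$.

If this function exceeds $2^{-n/2}$ somewhere, a search finds a word $v_n$ such that it does so at $v_n0^\infty$. By (1), $m(v_n)\ge cn^{-2}$, so $2^{-n}>cn^{-2}2^{-n/2}$. This is impossible for large $n$. Hence, for some $n_0$ and every $\theta$, the sets $U_{2n+n_0,\theta}$ form a test w.r.t. $P_\theta$ with oracle $\theta$. This proves $\mathcal R^{P_\theta,\theta}\subseteq\mathcal R^P_\theta$. The sets $\{\mathbf t>2^{n+1}\}$ form a test w.r.t. $P$, which proves the reverse inclusion.

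A test for either marginal gives a test for $P$. Since every $\mathcal R^{P_\theta,\theta}$ is nonempty, we obtain $\mathcal R^{P_Y}=\Omega$ and $\mathcal R^{P_X}\supseteq\bigcup_\theta\mathcal R^{P_\theta,\theta}$. Finally, the sets
$$
\{x^\infty\mid\mathbf t(x^\infty,\theta)>2^{n+1}\text{ for all }\theta\}
$$
are uniformly effectively open by compactness. They form a test w.r.t. $P_X$ that covers the complement of the union. ∎

### 3.3. A counter-example for every divergent rate

The idea is to enumerate misleading parameters, called decoys, in small portions. A prior can defend the true parameter against a group of decoys by paying weight proportional to the size of the group. In our model it must pay again when these decoys become part of a group twice as large. The number of payments for the same decoy grows linearly with the sample size, which produces the series $\sum\eta_n$.

We use the game method of algorithmic information theory [16]. The dyadic grouping resembles the logarithmic method of Bentley and Saxe [4].

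For $k\ge2$, put $J_k:=2^{k-2}$, and call the words of length $2J_k$ the *names* for $k$. Let $\mathcal K$ be a finite set of integers $k\ge2$.

- A *list* is a triple $(k,t,A)$, where $k\in\mathcal K$, $1\le t\le J_k$, and $A$ is a set of $2^t$ names for $k$.
- A *decoy* is a tuple $e=(e_k)_{k\in\mathcal K}$, where $e_k$ is a name for $k$.

For a function $w\ge0$ on lists, define
$$
h(k,t,u):=\sum_{t'\ge t}\ \sum_{A'\ni u}2^{-t'}w(k,t',A').
$$

**Lemma 3.3.** *Let $w$ be lower semicomputable with $\sum w\le1$. Let $\alpha_k>0$ be rationals with $\sum_{k\in\mathcal K}J_k\alpha_k>6$. Uniformly in these data, we can enumerate from below a function $b\ge0$ on decoys with $\sum b\le1$ such that some list $(k,t,A)$ satisfies*
$$
\sum_{e\colon e_k=u}b(e)=2^{-J_k}\ \text{ for all }u\in A,\qquad\text{and}\qquad\sum_{u\in A}h(k,t,u)\le\alpha_k2^{t-J_k}. \tag{3}
$$

Proof) Let $w_s$ be nondecreasing nonnegative rational approximations of $w$, and define $h_s$ from $w_s$. Put $J:=\max_{k\in\mathcal K}J_k$. We make at most $2^J$ moves, and we keep a current stage $s$, initially $0$.

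For each $k$, divide the moves into $2^{J_k}$ consecutive *runs* of equal length. At the start of a run, choose a name $u$ for $k$ that has not been chosen before and satisfies
$$
h_s(k,1,u)\le2\cdot4^{-J_k}.
$$
Such a name exists. Indeed, $\sum_uh_s(k,1,u)\le1$, so fewer than $4^{J_k}/2$ names violate the inequality, and fewer than $2^{J_k}\le4^{J_k}/2$ names have been used. Each move adds $2^{-J}$ to $b$ at the tuple of current names.

For each $k$ and $1\le t\le J_k$, group the runs for $k$ into consecutive *rounds* of $2^t$ runs. The names of a round form a list $(k,t,A)$. After each move, increase $s$ until every round that ends with this move satisfies
$$
\sum_{u\in A}h_s(k,t,u)>\alpha_k2^{t-J_k}. \tag{4}
$$
If we wait forever, then one of these finitely many rounds satisfies (3).

Suppose instead that all waits end. Put $W_s(k,t):=\sum_Aw_s(k,t,A)$ and $W:=\lim_sW_s$. Consider a round $(k,t,A)$. Let $s$ be the stage at its first move, and $s'$ the stage reached after its last move. Each $u\in A$ was chosen at a stage at least $s$, so $h_s(k,t,u)\le2\cdot4^{-J_k}$. Since $|A\cap A'|\le2^t$ for all $A'$, inequality (4) at stage $s'$ gives
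$$
\alpha_k2^{t-J_k}<2^{t+1}4^{-J_k}+\sum_{t'\ge t}2^{t-t'}\big(W_{s'}(k,t')-W_s(k,t')\big).
$$
For fixed $k$ and $t$ there are $2^{J_k-t}$ rounds, and their stage intervals do not overlap. Summing over them gives
$$
\alpha_k<2^{1-J_k}+\sum_{t'\ge t}2^{t-t'}W(k,t').
$$
Now sum over $t$ and $k$. The $J_k$ are distinct, so
$$
\sum_kJ_k\alpha_k<\sum_{r\ge1}r2^{1-r}+2\sum w\le6 .
$$
This contradicts the assumption. ∎

**Proof of Theorem 2.4, part 2)**

*Step 1: the constants.* For $k\ge2$, put $\eta'_k:=\min(\eta_{2^{k+3}},2^{-k})$. By Cauchy condensation, $\sum_k2^k\eta'_k=\infty$. Compute rationals $\tau_k$ with
$$
\tfrac12\big(1+\tfrac1{k+1}\big)\eta'_k<\tau_k<\tfrac12\big(1+\tfrac1k\big)\eta'_k .
$$
They decrease strictly to zero, and $\eta'_k/2\le\tau_k\le\eta'_k$. Put $\beta_k:=\tau_k-\tau_{k+1}>0$.

Since $\sum_k2^k\tau_k\le2\sum_k2^k\beta_k$, we have $\sum_kJ_k\beta_k=\infty$. Thus we can effectively divide $\{2,3,\ldots\}$ into consecutive finite intervals $\mathcal K_1,\mathcal K_2,\ldots$ with
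$$
\sum_{k\in\mathcal K_l}J_k\beta_k>6\cdot8^l. \tag{5}
$$

*Step 2: the model.* An *$l$th instruction* is a list for $\mathcal K_l$, a decoy for $\mathcal K_l$, or the instruction *idle*. Choose computable lengths $2=L_0<L_1<\cdots$ and a computable coding under which bits $L_{l-1}+1,\ldots,L_l$ of $\theta$ specify an $l$th instruction. We require that every instruction $e$ have a code $\langle e\rangle$, and that every code ending in $0$ mean idle. Note that $L_{l-1}\ge l+1$.

The sample is produced in steps $1,2,\ldots$. Each step emits three bits, one for each of three tracks, in order. *Window* $k$ consists of the $4J_k$ steps $n$ with $2^k\le n<2^{k+1}$. *Period* $l$ is the union of the windows $k\in\mathcal K_l$.

First draw a hidden integer $\kappa$, with $\Pr(\kappa=k)=\beta_k$ for $k\ge2$ and $\Pr(\kappa=0)=1-\tau_2\ge3/4$. Under $P_\theta$ the tracks are as follows.

- **Track 1** emits $\theta(1)$ at every step, with one exception. If $\kappa\ne0$, it emits $1-\theta(1)$ from step 1 to the end of window $\kappa$.
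- **Track 2** emits $0$ in steps 1–3, and $\theta(l+1)$ throughout period $l$.
- **Track 3** emits $0$, except in the following two cases.
  - If the $l$th instruction is a list $(k,t,A)$, window $k$ contains $1u1^t0\cdots0$. Here $u$ is drawn uniformly from $A$, independently of all other draws.
  - If the $l$th instruction is a decoy $e$ and $\kappa\in\mathcal K_l$, window $\kappa$ contains $1e_\kappa1\cdots1$.

These words fit in their windows, since $1+2J_k+t\le4J_k$. If $x$ ends no later than period $l$, then $P_\theta(x)$ is a rational number computed from the first $L_l$ bits of $\theta$. The model is therefore uniformly computable.

*Step 3: the estimator.* Estimate $\theta(1)$ by the latest bit of track 1. Read the subsequent bits of $\theta$ from track 2 as far as possible, and append zeros.

Suppose that $N$ bits have been observed and the latest step lies in window $k$. Then $N<2^{k+3}$, and the first bit is wrong with probability
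$$
\Pr(\kappa\ge k)=\tau_k\le\eta_{2^{k+3}}\le\eta_N .
$$
Every other bit is correct from a fixed time on. Hence the estimator has error rate $(\eta_n)$.

Since $\tau_k\le2^{-k}$, a sequence in $\mathcal R^{P_\theta,\theta}$ shows $\theta(1)$ on track 1 at step $2^k$ for all large $k$. It shows the other bits of $\theta$ on track 2. Thus it determines $\theta$, and the model is effectively orthogonal.

*Step 4: enumerating decoys.* Fix a universal prior $\pi$ and a word $z$ with first bit $a$. Consider all $l$ with $L_{l-1}\ge|z|$. Let $z_l$ be $z$ padded with zeros to length $L_{l-1}$, and let $\bar z_l$ be $z_l$ with its first bit changed.

Apply Lemma 3.3 to $\mathcal K_l$, with $\alpha_k:=8^{-l}\beta_k$ and
$$
w(k,t,A):=\sum\{\pi[v]\mid |v|=L_l\text{ and the }l\text{th instruction of }v\text{ is }(k,t,A)\}.
$$
The assumptions hold by (U1) and (5). Let $b_l$ be the resulting function.

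Give the word $\bar z_l\langle e\rangle$ the weight $2^{-l}b_l(e)$. These weights, taken for all $l$ and $e$, are lower semicomputable and summable. By (1) and (U2), there is $c>0$, independent of $l$, such that
$$
\pi(\{\bar z_l\langle e\rangle0^\infty\})\ge c2^{-l}b_l(e). \tag{6}
$$

*Step 5: the posterior.* Fix $l$ and a list $(k,t,A)$ satisfying (3). Let $\theta$ be any extension of $z_l\langle(k,t,A)\rangle$. Put $N:=3(2^k+2J_k+t)$, so that the sample $x^N$ ends when track 3 has completed $1u1^t$.

Let $D$ be the set of words of length $N$ that begin with $a$ and have positive $P_\theta$-probability. Under $P_\theta$, the event $x^N\in D$ is a.s. the event $\kappa=0$. Each $x\in D$ shows a name $u\in A$ in window $k$, and
$$
P_\theta(x)=(1-\tau_2)2^{-t}q(x),
$$
where $q(x)$ is the probability of the names that $x$ shows for the lists among the first $l-1$ instructions.

Consider a parameter $\bar z_l\langle e\rangle0^\infty$ with $e_k=u$, on the event $\kappa=k$. Its track 1 shows $a$ through window $k$. Its track 2 agrees with that of $\theta$ through period $l$. It has the same earlier instructions as $\theta$, and no earlier decoy is active. It therefore gives $x$ probability at least $\beta_kq(x)$. By (6) and the first part of (3),
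$$
P_X(x)\ge c2^{-l}2^{-J_k}\beta_kq(x)\ge c2^{-l}\beta_k2^{t-J_k}P_\theta(x)\qquad\text{for all }x\in D. \tag{7}
$$

Next let $y\in S\cup\Omega$ begin with $a$. There are three cases.

- If $|y|<L_l$, or if its $l$th instruction is idle, then $y$ has an extension whose track 3 is zero in period $l$. So $P_y$ vanishes on $D$.
- If its $l$th instruction is a decoy, then $P_y$ vanishes on $D$, because the first sample bit $a$ forces $\kappa=0$.
- If its $l$th instruction is a list $(k',t',A')$, then the words in $D$ that show $u$ have total probability at most $2^{-t'}$. This probability is zero unless $k'=k$, $t'\ge t$, and $u\in A'$.

By the second part of (3),
$$
\sum_{x\in D}P(x,a)\le\sum_{u\in A}h(k,t,u)\le8^{-l}\beta_k2^{t-J_k}.
$$
Together with (7), this gives
$$
\sum_{x\in D}P_\theta(x)\,\Pi(a\mid x)\le4^{-l}/c. \tag{8}
$$

*Step 6: category.* Let $G_j$ be the set of $\theta$ for which there is $N\ge j$ with
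$$
E_\theta\big[\Pi(\theta(1)\mid x^N)\,1_{\{\kappa=0\}}\big]<2^{-j}.
$$
For fixed $N$ this condition depends on finitely many bits of $\theta$, so $G_j$ is open. In (8) the word $z$ is arbitrary and $l$ may be arbitrarily large, so $G_j$ is dense.

For $\theta\in\bigcap_jG_j$, choose corresponding sample sizes $N_j\ge j$. The expectations are summable in $j$. Hence $\Pi(\theta(1)\mid x^{N_j})\to0$ a.s. on $\{\kappa=0\}$, an event of probability at least $3/4$. ∎

### 3.4. Nonparametric models

The two inconsistency proofs use the same dichotomy. From an index $i$ we compute a large sample size $N(i)$, and distant atoms that imitate the $i$th atom up to that size. By universality, the imitations receive a fixed fraction of its weight. A consistent posterior at time $n$ must therefore concentrate on indices with $N(i)<n$. These atoms are so well separated at time $n$ that the posterior cannot move from one to another.

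Consider a computable i.i.d. model. Put $p_i(x^n):=\prod_{r\le n}f_{\theta_i}(x_r)$, so that $\Pi(i\mid x^n)=m(i)p_i(x^n)/Q(x^n)$. Let $F_\theta$ be the distribution function of $f_\theta$, and $\rho(\theta,\theta'):=\|F_\theta-F_{\theta'}\|_\infty$.

**Lemma 3.4.** *For every $\theta\in\Theta$, a.s. under $\theta$,*
$$
\Pi\big(\{i\mid\rho(\theta_i,\theta)>2n^{-1/3}\}\mid x^n\big)\to0 .
$$

Proof) Let $\hat F_n$ be the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that, under any $\theta'$, the event $\|\hat F_n-F_{\theta'}\|_\infty>r$ has probability at most $2e^{-2nr^2}$. Put
$$
B(x^n):=\sum_im(i)\,p_i(x^n)\,1\{\|\hat F_n-F_{\theta_i}\|_\infty>n^{-1/3}\}.
$$
The sets in this formula are uniformly effectively open, so $B$ is approximable. Also $\int B\le\sum_n2\exp(-2n^{1/3})<\infty$.

Lemma 3.1 with $I=\mathbb N$ gives $B(x^n)/Q(x^n)\to0$ a.s. under $\theta$. Since $\|\hat F_n-F_\theta\|_\infty\le n^{-1/3}$ for all large $n$ a.s., the lemma follows. ∎

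**Proof of Theorem 2.6)**

*Part 1.* The law of $x^\infty$ under an atom is singular to the mixture of the other atoms. The likelihood ratio of that mixture to the atom therefore tends to zero a.s. This is Doob's theorem for a discrete prior, and it proves consistency at atoms.

Let $\theta$ be testable and let $\epsilon>0$ be rational. Choose $\psi$ on $n_0$ observations and $\gamma>0$ such that $E_{\theta'}\psi\ge E_\theta\psi+3\gamma$ whenever $d(\theta',\theta)>\epsilon$. By continuity, there is an open ball $U\ni\theta$, with an atom $\theta_{i_0}$ as center and with rational radius less than $\epsilon$, on which $E_{\theta'}\psi\le E_\theta\psi+\gamma$.

The sets
$$
I:=\{i\mid\theta_i\in U\},\qquad I':=\{i\mid d(\theta_i,\theta_{i_0})>2\epsilon\}
$$
are r.e., and the law under $\theta$ is a limit of $I$. Put $B:=\sum_{i\in I'}m(i)p_i$.

For $n\ge n_0$, let $\phi$ on $X_n$ indicate that the average of $\psi$ over $\lfloor n/n_0\rfloor$ disjoint groups exceeds $E_\theta\psi+2\gamma$. For $n<n_0$, let $\phi:=0$. By Hoeffding's inequality, the integrals over $X_n$ of $p_i\phi$ for $i\in I$, and of $p_i(1-\phi)$ for $i\in I'$, are at most $\exp(-2\gamma^2\lfloor n/n_0\rfloor)$.

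Lemma 3.1 gives $\Pi(I'\mid x^n)\to0$ a.s. The set $I'$ contains every $i$ with $d(\theta_i,\theta)>3\epsilon$, so the posterior is consistent at $\theta$.

*Part 2.* By decreasing $\epsilon$, we may assume that it is rational. Choose an open ball $U\ni\theta$ without $\epsilon$-testable points, with an atom as center and with rational radius less than $\epsilon/2$. Let $I:=\{i\mid\theta_i\in U\}$.

For $i\ne j$, the numbers $\rho(\theta_i,\theta_j)$ are positive and uniformly computable. So we can compute positive integers $N(i)$ with
$$
\rho(\theta_i,\theta_j)>4N(i)^{-1/3}\qquad\text{for all }j<i. \tag{9}
$$

Let $i\in I$. In $L^1(X_{N(i)})$, the density $p_i$ lies in the closed convex hull of the densities with parameters at distance greater than $\epsilon$ from $\theta_i$. Otherwise the Hahn–Banach theorem gives a separating bounded function, and after rescaling it shows that $\theta_i$ is $\epsilon$-testable. Atoms are dense in this open set of parameters. Hence a search finds a finitely supported rational probability vector $\nu_i$ on $\{j\mid d(\theta_j,\theta_i)>\epsilon\}$ such that $q_i:=\sum_j\nu_i(j)p_j$ satisfies
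$$
\int_{X_n}|p_i-q_i|<1/N(i)
$$
for $n=N(i)$. By taking marginals, the same holds for all $n\le N(i)$.

The support of $\nu_i$ is disjoint from $I$, and (1) gives $\sum_{i\in I}m(i)\nu_i\le Cm$. Define
$$
B(x^n):=\sum_{i\in I,\ N(i)\ge n}m(i)\,|p_i(x^n)-q_i(x^n)| .
$$
Then $B$ is approximable and $\int B\le1$. From $p_i\le q_i+|p_i-q_i|$ we obtain
$$
\Pi\big(\{i\in I\mid N(i)\ge n\}\mid x^n\big)\le C\,\Pi(\mathbb N\setminus I\mid x^n)+B(x^n)/Q(x^n).
$$
The last term tends to zero a.s. by Lemma 3.1.

Suppose that the posterior is consistent in probability at $\theta$. Then $\Pi(\mathbb N\setminus I\mid x^n)\to0$ in probability, and hence $\Pi(\{i\mid N(i)<n\}\mid x^n)\to1$ in probability. By Lemma 3.4, for each large $n$ there is an index $i_n$ with
$$
N(i_n)<n\qquad\text{and}\qquad\rho(\theta_{i_n},\theta)\le2n^{-1/3}.
$$
If $i_n\ne i_{n+1}$, let $i$ be the larger of the two. Then $N(i)\le n$, and
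$$
\rho(\theta_{i_n},\theta_{i_{n+1}})\le4n^{-1/3}\le4N(i)^{-1/3},
$$
contrary to (9). Thus $i_n$ is eventually equal to some $i$, and $\rho(\theta_i,\theta)=0$. By injectivity, $\theta$ is an atom, which is a contradiction.

*Part 3.* If $\psi$ shows that $\theta$ is $\epsilon$-testable, then it shows that all points near $\theta$ are $2\epsilon$-testable. So the interior $O_\epsilon$ of the set of $2\epsilon$-testable points contains every $\epsilon$-testable point.

The union of the boundaries of the $O_\epsilon$, for rational $\epsilon>0$, is meager. Let $\theta$ be outside this union. If $\theta$ lies in every $O_\epsilon$, it is testable. Otherwise it has a neighborhood disjoint from some $O_\epsilon$, and this neighborhood has no $\epsilon$-testable point. Parts 1 and 2 give the assertion.

*Part 4.* By parts 1 and 2, it suffices to show that no density $f$ is $1/2$-testable. This is classical (see [1]), and we recall the argument.

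Divide $[0,1]$ into $2L$ intervals of equal $f$-probability, and arrange them in $L$ pairs. In each pair choose one interval by an independent fair coin. Let $g:=2f$ on the chosen intervals and $g:=0$ elsewhere. Then $g$ is a density and $\|g-f\|_1=1$.

The average of $\prod_{r\le n}g(x_r)$ over the coins equals $\prod_{r\le n}f(x_r)$ whenever the $x_r$ lie in different pairs. Under $f$, that event has probability at least $1-n^2/L$. So the average of $E_g\psi$ tends to $E_f\psi$ as $L\to\infty$, for every $\psi\colon[0,1]^n\to[0,1]$. ∎

**Proof of Theorem 2.7)** Distinct ergodic measures are mutually singular, so part 1 follows as in Theorem 2.6. We prove part 2, using Lemma 3.1 with $p_i:=P_i$ and $I:=\mathbb N$.

Every stationary measure is a limit of $I$. To see this, mix it with a small multiple of the uniform measure, take the Markov approximation of high order, and approximate the transition probabilities by rationals.

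*Separation.* Put $\sigma_n(i,j):=\sum_{|x|=n}\min(P_i(x),P_j(x))$. For $i\ne j$, regard both chains as chains of a common order $r$, and let
$$
\gamma:=\max_{|v|=r}\ \sum_{|u|=r+1}\sqrt{P_i(u\mid v)P_j(u\mid v)} .
$$
From every context $v$, both chains reach with positive probability a context where their transitions differ. Hence $\gamma<1$. For $n\ge r$,
$$
\sigma_n(i,j)\le\sum_{|x|=n}\sqrt{P_i(x)P_j(x)}\le\gamma^{\lfloor(n-r)/(r+1)\rfloor}.
$$
We can therefore compute $N(i)\ge i$ with $\sum_{j<i}\sum_{n\ge N(i)}\sigma_n(i,j)\le2^{-i}$.

Let $I_n:=\{i\mid N(i)\le n\}$, a finite set. Let $B:=0$ on $X_1$, and for $n\ge1$ let
$$
B(x^{n+1}):=\sum_{i,j\in I_n,\ i\ne j}\min\big(P_i(x^n),P_j(x^n)\big).
$$
Then $B$ is computable and $\int B\le4$. By Lemma 3.1,
$$
B(x^n)/Q(x^n)\to0\qquad R\text{-a.s.} \tag{10}
$$

*No single atom survives.* Fix $i$. Since $R\ne P_i$, there is $r$, at least the order of $P_i$, such that the order-$r$ transition probabilities of $R$ and $P_i$ differ at a context of positive $R$-probability. By Gibbs' inequality, some chain $P_j$ of order $r$ has a strictly larger expected log transition probability under $R$ than $P_i$ has. The ergodic theorem gives $P_i(x^n)/P_j(x^n)\to0$ a.s. Thus
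$$
\Pi(i\mid x^n)\to0\quad\text{for all }i,\qquad R\text{-a.s.} \tag{11}
$$

*Imitation.* Approximate the stationary measures $\frac12(P_i+\delta_{0^\infty})$ and $\frac12(P_i+\delta_{1^\infty})$ by chains in the list. A search finds indices $j(i)$ and $j'(i)$ such that
$$
P_{j'(i)}(1)-P_{j(i)}(1)>\tfrac13,\qquad\min\big(P_{j(i)}(x),P_{j'(i)}(x)\big)>\tfrac13P_i(x)\quad\text{for }|x|\le N(i).
$$
By (1), $\sum_im(i)(\delta_{j(i)}+\delta_{j'(i)})\le Cm$. For any number $a$, one of $j(i)$ and $j'(i)$ belongs to $I'_a:=\{j\mid|P_j(1)-a|>1/6\}$. Hence
$$
\Pi\big(\{i\mid N(i)\ge n\}\mid x^n\big)\le3C\,\Pi(I'_a\mid x^n). \tag{12}
$$

*Conclusion.* Let $x^\infty$ satisfy (10) and (11), and suppose that $\Pi(I'_a\mid x^n)\to0$ for some $a$. By (12), $\Pi(I_n\mid x^{n+1})\to1$.

For large $n$, let $i_n$ maximize $m(i)P_i(x^n)$ over $I_n$. For $j\in I_n\setminus\{i_n\}$ we have
$$
m(j)P_j(x^{n+1})\le m(j)P_j(x^n)\le\min\big(P_j(x^n),P_{i_n}(x^n)\big).
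$$
By (10), $\Pi(I_n\setminus\{i_n\}\mid x^{n+1})\to0$, and so $\Pi(i_n\mid x^{n+1})\to1$. Once this probability exceeds $1/2$, we have $i_{n+1}=i_n$. The posterior therefore concentrates on one fixed index, contrary to (11). ∎

## 4. Discussions

### 4.1. ML-random parameters and the problem of Diaconis and Freedman

For computable Bayes models, Theorem 3.4 in [18] shows that disjointness of the sections $\mathcal R^P_\theta$ is equivalent to consistency at all ML-random parameters. Take the model of Theorem 2.4, part 2, with the prior $\pi_0$. By Proposition 2.2 the sections are disjoint and all parameters are ML-random. Yet consistency fails on a comeager set. So the equivalence does not extend to normalized lower semicomputable priors.

As noted in [18], it can be restored by giving the tests access to the prior. For $\pi_0$ this leaves only the atoms random. Theorem 2.4 gives much larger sets of consistency: all parameters when the error rate is summable, and all parameters that are random for some computable prior when the model is effectively orthogonal.

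### 4.2. Classical conditions for consistency

**Example 4.1.** Let $\Theta$ be the set of all distributions on $\mathbb N$ with the $\ell^1$ distance, as in Freedman [8], and let the atoms be the finitely supported rational distributions. We represent the value $k$ by a uniform point of $[2^{-k},2^{-k+1})$. Every neighborhood of a distribution contains one defined by finitely many coordinates, so every parameter is testable by empirical frequencies. By Theorem 2.6, the posterior is consistent everywhere.

Schwartz's theorem does not give this conclusion. A distribution with infinite support has infinite Kullback–Leibler divergence from every atom.

**Example 4.2.** Let $\Theta$ be the set of all densities on $[0,1]$, and let the atoms be the rational dyadic step densities. At the density $f(x)=2x$, the posterior of the distribution function converges to the truth (Lemma 3.4). The posterior of the density does not (Theorem 2.6).

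Barron, Schervish, and Wasserman [3] use rapidly oscillating densities to construct a prior that is inconsistent at the uniform density. The imitations in Theorem 2.6, part 4, are of the same kind. Our theorem shows that universality alone produces this behavior at every density other than an atom.

For countable families with weights $w(i)$, the Hellinger consistency theorems of Barron and Cover [2] and Walker [21] assume $\sum_iw(i)^\alpha<\infty$, for some $\alpha<1$ and for $\alpha=1/2$, respectively. The weights $m(i)$ satisfy neither condition.

### 4.3. Scope of the results

The threshold in Theorem 2.4 concerns all models with a given error rate. A particular model with a slower rate may still have an everywhere consistent posterior. Theorems 2.6 and 2.7 concern the discrete universal prior on an effective list of atoms. In a general i.i.d. model, Theorem 2.6 may leave a meager set of parameters undecided. For all densities and for all ergodic processes, no parameter is left undecided.
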